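# TYPICAL AND EXCEPTIONAL CONVERGENCE RATES OF BFGS ON THE PINBALL LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of a line-search method is measured by its progress per function evaluation. Recent work shows that, for BFGS and L-BFGS on a regularized pinball loss, initialization selects among countably many such rates, provided the slope ratio $u$ lies between $2$ and about $2.6$ and the Armijo parameter $c_1$ is suitably small. We remove both restrictions and replace the countable family by a continuum. For every $u>0$ and all Wolfe parameters, the attainable rates contain a nondegenerate interval, with exactly one exception, $(u,c_1)=(1,0)$. We also prove that almost every initialization on the active line has one and the same rate $r(u,c_1)$. For $(u,c_1)=(2,0)$, the set of rates is exactly $[1/2,(2/27)^{1/8}]$, every one of them occurs in every open interval of initializations, and the typical rate is $(2^{40}/3^{366})^{1/947}$. For large $u$, the typical rate depends on the arithmetic of $u$: the quantity $-\log_2 r(u,0)$ is asymptotic to $1/\log_2u$ along odd integers and to $2/\log_2u$ along powers of two, and it drops to order $1/(u\log u)$ in explicit intervals.

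## 1 INTRODUCTION

Quasi-Newton methods are widely used on nonsmooth losses, where they often converge linearly in the number of function evaluations (Lewis & Overton, 2013). The rate results from an interaction between the curvature update and the discrete decisions of the line search. The simplest model of this interaction is the tilted absolute value $f_u(x)=\max\{x,-ux\}$, a rescaled pinball loss.

Anonymous (2026, Theorem 3.5) proved that the rate in this model can depend on the starting point. The theorem assumes either $c_1=0$ and $2\le u\le u_*\approx2.599$, or $21/10\le u\le13/6$ and $c_1\le(u-2)/u$. For each $m\ge1$ it gives a periodic run with rate

$$\rho_m=\big(2^{1-m}u/(u+1)^2\big)^{1/(m+3)}.$$

However, that result concerns countably many unstable orbits in a small parameter region. It does not say for which parameters initialization matters, which other rates occur, or what happens from a random start.

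We address these questions by studying the whole line-search map as a piecewise expanding dynamical system. The objective, the algorithms, the line of initializations, and the definition of the rate are those of the earlier theorem.

Our contributions are:

- **A continuum of regimes, with a sharp parameter range.** Initialization affects the rate if and only if $(u,c_1)\ne(1,0)$. In that case a whole interval of rates is attained, and rates of periodic runs are dense in it.

- **A single typical rate.** For all parameters, the rate exists and takes the same value for almost every initialization on the active line.

- **Exact rates and large-tilt asymptotics.** We determine all rates at $(u,c_1)=(2,0)$, find the typical rate for large $u$ along broad classes of sequences, and exhibit intervals of $u$ where the typical cost has the worst possible order.

## 2 RELATED WORK

**Initialization-selected regimes.** The closest work is Anonymous (2026). We take from it the reduction to a scalar phase and the reciprocity between contraction and phase expansion. Our construction of a continuum also builds on its use of long runs of Armijo failures.

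**Nonsmooth quasi-Newton methods.** Lewis & Overton (2008; 2013) formulated the line search used here and obtained the rate $1/2$ for $|x|$ with $c_1=0$. Their experiments on $f_u$ suggest a rate governed by $u$, with binary logarithm near $-1/\log_2u$ for large $u$. Guo & Lewis (2018) and Xie (2026) prove convergence on classes of convex nonsmooth functions, and the latter also constructs self-similar failing runs. Chen (2026) constructs a family of objectives whose attracting cycles have rates approaching one. Here the objective is fixed and every cycle is repelling.

**Ergodic theory of search algorithms.** Expressing a rate as an ergodic average of a renormalized algorithm is the approach of Pronzato et al. (2000). We obtain invariant densities from Rychlik (1983), which extends Lasota & Yorke (1973). The idea of locating ergodic components through the discontinuities they contain is due to Li & Yorke (1978), and prescribing digit frequencies to build exceptional sets is classical (Eggleston, 1949). Our large-$u$ analysis uses a growth estimate in the style of Chernov (1999) and the stability argument of Keller (1982), who also showed that small trapping intervals can destroy stability.

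## 3 THEORY: THE RATES SELECTED BY INITIALIZATION

Sections 3.1 and 3.2 fix the model and recall its scalar form. Section 3.3 constructs the continuum of rates, and Section 3.4 identifies the typical one. Proofs are in Appendices A–D.

### 3.1 PRELIMINARIES AND NOTATION

Fix $d\ge1$, a unit vector $a\in\mathbb R^d$, and $u,\mu>0$. The objective is

$$\mathcal F(\theta)=f_u(a^\top\theta)+\frac\mu2\|(I-aa^\top)\theta\|_2^2. \tag{1}$$

We run BFGS, or L-BFGS with any memory $M\ge1$, from the identity matrix and a point $\theta_0=x_0a$ with $x_0\ne0$. The line $\mathbb Ra$ is the *active line*.

The line search uses strict Armijo and weak Wolfe tests with $0\le c_1<c_2<1$. It starts with the bracket $(0,\infty)$ and the trial $t=1$. If Armijo fails ($\mathsf A$), then $t$ becomes the upper end of the bracket. Otherwise, if Wolfe fails or the trial point is at the kink ($\mathsf W$), then $t$ becomes the lower end. Otherwise $t$ is accepted ($\mathsf S$). After a rejection, the next trial is $2t$ if the bracket is unbounded, and its midpoint if it is bounded.

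Let $z_i$ be the objective value at the $i$th trial of the run, counting rejected trials. The *rate* is

$$\rho(x_0)=\lim_{i\to\infty}z_i^{1/i},$$

when this limit exists. The *rate spectrum* $\mathcal R(u,c_1)$ is the set of all such limits.

### 3.2 THE PHASE MAP

The sign $\epsilon$ of $x=a^\top\theta$ is called the *sheet*. Put

$$w_+=\frac{1-c_1}{u+1},\quad w_-=uw_+,\quad \kappa_+=\frac{u+1}u,\quad\kappa_-=u+1,\quad A=\kappa_+\kappa_-=u+2+\frac1u.$$

**Proposition 3.1** (Scalar dynamics; Anonymous, 2026)**.** *Both methods stay on the active line and use a direction $-hf_u'(x)a$ with $h>0$. Define the phase by $\sigma=x/(hf_u'(x))>0$. On sheet $\epsilon$, the decision at trial $t$ is*

$$\mathsf W:\ t\le\sigma,\qquad \mathsf S:\ (1-w_\epsilon)t<\sigma<t,\qquad \mathsf A:\ \sigma\le(1-w_\epsilon)t. \tag{2}$$

*Accepting $t$ changes the sheet, multiplies $h$ by $t/\kappa_{-\epsilon}$, and changes the phase to*

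$$F(\sigma)=\kappa_\epsilon(1-\sigma/t). \tag{3}$$

**Remark 3.2** (Returns). A *return* is a search on the positive sheet followed by one on the negative sheet. Write $T=F^2$ for its phase map and $N$ for its number of trials. If the accepted steps are $t_+$ and $t_-$, the return multiplies $h$ by

$$q=t_+t_-/A, \tag{4}$$

and the corresponding branch of $T$ has slope $1/q$. Nothing here depends on $d$, $\mu$, $M$, or $c_2$.

### 3.3 A CONTINUUM OF INITIALIZATION-SELECTED REGIMES

**Theorem 3.3** (Rigidity or a continuum)**.** *Let $u>0$ and $0\le c_1<c_2<1$. If $(u,c_1)=(1,0)$, then $\mathcal R(u,c_1)=\{1/2\}$. Otherwise there are a real $\Delta\ne0$ and an integer $N_*\ge1$ such that*

$$2^{-1+\Delta/\bar N}\in\mathcal R(u,c_1)\qquad\text{for every }\bar N\in[N_*,\infty]. \tag{5}$$

*For each finite $\bar N$, the initializations with this rate form a set of positive Hausdorff dimension. For rational $\bar N$, one of them has a periodic phase orbit.*

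**Remark 3.4** (Relation to the earlier hierarchy). Integer values of $\bar N$ already give infinitely many periodic regimes with distinct rates tending to $1/2$. For the parameters of Anonymous (2026), our construction has $\Delta=4-\log_2A$, and $\bar N=m+3$ gives $\rho_m$ for large $m$. For some other parameters $\Delta<0$, so rates faster than $1/2$ occur. The rigid case is essentially due to Lewis & Overton (2013).

### 3.4 THE TYPICAL RATE

**Theorem 3.5** (One rate almost everywhere)**.** *Let $u>0$ and $0\le c_1<c_2<1$. There is a number $r(u,c_1)=r(1/u,c_1)\in(0,1)$ such that $\rho(x_0)=r(u,c_1)$ for Lebesgue-almost every $x_0$. For $u\ge1$, the map $T$ has a unique absolutely continuous invariant probability measure $\nu$, and*

$$\log r(u,c_1)=\frac{\int\log q\,d\nu}{\int N\,d\nu}. \tag{6}$$

**Remark 3.6** (Why uniqueness is delicate). Existence of $\nu$ follows from general theory. Uniqueness does not, because $T$ can have slopes close to one and can trap intervals in a small region, as in the proof of Theorem 4.3(b). Appendix C shows that two disjoint trapping regions never coexist. As a consequence, all rates other than $r(u,c_1)$ together occupy a null set of initializations.

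## 4 EXACT RATES AND LARGE-TILT ASYMPTOTICS

In this section $c_1=0$ and $r(u)=r(u,0)$. Proofs are in Appendices E and F.

### 4.1 THE COMPLETE SPECTRUM AT $u=2$

**Theorem 4.1** (Exact spectrum and typical rate)**.** *We have*

$$\mathcal R(2,0)=\big[\tfrac12,(\tfrac2{27})^{1/8}\big],\qquad r(2)=\big(2^{40}/3^{366}\big)^{1/947}.$$

*Every rate in $\mathcal R(2,0)$ is attained in every nonempty open interval of initializations $x_0$.*

**Remark 4.2** (Position of the known regimes). The slowest rate is about $0.722$. It exceeds $\rho_1\approx0.687$, the slowest rate of the earlier hierarchy. The typical rate, about $0.673$, lies strictly between $\rho_2\approx0.644$ and $\rho_1$.

### 4.2 ARITHMETIC DEPENDENCE ON THE TILT

Let $\operatorname{ord}_2$ denote the $2$-adic valuation.

**Theorem 4.3** (Large tilts)**.**

*(a) Let $u\to\infty$ along a sequence, with $n=\lfloor u\rfloor$ and $u-n\to\delta$. Suppose that $\delta$ is irrational or that every $u$ is an integer. Then*

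$$-\log_2r(u)\sim\frac{2}{2\log_2u-(1-\delta)\operatorname{ord}_2n-\delta\operatorname{ord}_2(n+1)}. \tag{7}$$

*(b) There is a constant $C$ such that $-\log\rho\ge1/(Cu\log u)$ for all $u\ge3$ and all $\rho\in\mathcal R(u,0)$. Moreover, for all large integers $n$,*

$$-\log r(u)\le\frac C{u\log u}\qquad\text{whenever}\quad u=n+\frac1n+\frac\gamma{n^2},\quad2\le\gamma\le3.$$

**Remark 4.4** (Cost per bit). The typical number of trials per bit of accuracy is $-1/\log_2r(u)$. It is asymptotic to $\log_2u$ for odd $u$, in agreement with the experiments of Lewis and Overton. It is half as large for powers of two, and has order $u\log u$ in the intervals of part (b).

## 5 DISCUSSION AND LIMITATIONS

Like the theorem they extend, our results concern exact arithmetic and initializations on the active line. "Almost every" refers to Lebesgue measure on that line, which is the whole space only when $d=1$. We do not determine rates from starts off the line.

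For general parameters we show that the spectrum contains an interval, but we do not describe all of it. Formula (7) also leaves open noninteger sequences whose fractional parts have a rational limit. Part (b) shows that it cannot hold for all of them.

## 6 CONCLUSION

On the pinball loss, initialization selects a continuum of BFGS and L-BFGS rates for every parameter choice except $(u,c_1)=(1,0)$. A start drawn from any density on the active line nevertheless has a deterministic rate. That rate is an ergodic average, and it can change sharply with the tilt of the loss.

# APPENDIX

## A STRUCTURE OF THE PHASE MAP

Throughout the appendices, $c=c_1$ and $w=w_+$. A "positive" or "negative" phase means a phase on that sheet.

**Proof of Proposition 3.1.** On the active line, gradients are multiples of $a$. Both methods satisfy the secant equation for the newest pair. By induction they stay on the line, and $h$ is the latest step divided by the latest change in $f_u'$.

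For $t\le\sigma$, Armijo holds and the decision is $\mathsf W$. For $t>\sigma$, Wolfe holds. Armijo then reads $u(t-\sigma)<\sigma-ct$ on the positive sheet and $t-\sigma<u(\sigma-ct)$ on the negative sheet. This gives (2). An accepted step changes $f_u'$ by $\pm(u+1)$, which gives the updates of $h$ and $\sigma$. ∎

Up to a factor in $\{1,u,u^2\}$, the objective value at trial $t$ is

$$h\,|t-\sigma|. \tag{8}$$

Replacing $u$ by $1/u$ exchanges the two sheets in Proposition 3.1, and every phase on either sheet is the initial phase of some $x_0$. **We therefore assume $u\ge1$.** Then $w\le1/2$.

After one search, the phase on sheet $\epsilon$ lies in $\Omega_\epsilon=(0,b_\epsilon)$, where

$$b_+=(1-c)u,\qquad b_-=(1-c)/u.$$

On these intervals, (2) gives

$$t_+<u+1,\qquad t_-\le1,\qquad q<u/(u+1). \tag{9}$$

Set $L=\max\{0,2b_+-u-1\}$ and $X=(L,b_+)$. Note that $L\le u-1$, and that $L>0$ exactly when $w_->1/2$.

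The *window* of $\sigma$ is the interval $(\sigma,\sigma/(1-w_\epsilon))$ of acceptable steps. A phase $s$ is a *W-cut* if one of its trials equals $s$. It is an *A-cut* if it is not a W-cut and one of its trials satisfies $(1-w_\epsilon)t=s$. A *cell* is a component of the complement of the cuts.

**Lemma A.1.**

1. *Cuts are locally finite in $(0,\infty)$, and the sequence of trials is constant on each cell. If $\sigma\le1-w_\epsilon$, the search at $\sigma/2$ is one $\mathsf A$ followed by the search at $\sigma$ with all trials halved.*
2. *$F$ maps a left neighborhood of a W-cut onto an interval $(0,\eta)$. At an A-cut $s=(1-w_\epsilon)t$, phases just to the right accept $t$ and are mapped onto an interval $(b_{-\epsilon}-\eta,b_{-\epsilon})$. The phase $s$ and those just to its left accept a common step $t'<(s+t)/2$.*
3. *If $w_\epsilon\le1/2$, every $2^{-j}$ with $j\ge0$ is a W-cut, and the image of a cell bounded by two A-cuts contains an interval $[\xi,2\xi]$.*
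4. *$F(\Omega_-)\subset[L,b_+)$. For $\sigma\in X$ and $m\ge0$, the negative phase $2^{-m}(1-\sigma/(u+1))$ is not a cut, has decisions $\mathsf A^m\mathsf S$, and is mapped to $\sigma$.*
5. *The window of $\sigma\in\Omega_+$ has length less than one. If it contains an integer, that integer is accepted. Otherwise, if it contains a half-integer, that half-integer is accepted. In particular $t_+\le\lfloor\sigma\rfloor+1$.*

*Proof.* (1) The bracket always contains the window, so the number of trials is bounded on compact sets of phases. Only finitely many trial values occur there, and decisions change only at cuts. For $\sigma\le1-w_\epsilon$, the trial $1$ fails Armijo at $\sigma$, and the trials $1$ and $1/2$ fail it at $\sigma/2$. The rest follows because (2) and bisection are invariant under scaling.

(2) Just left of a W-cut, the decisions preceding the trial $t=s$ are unchanged, and that trial is accepted. The same holds just right of an A-cut for the trial $t=s/(1-w_\epsilon)$. The images follow from (3). At an A-cut and just to its left, all decisions agree, and $t$ is the last Armijo failure. Thus $t'$ is the midpoint of a bracket $(\alpha,t)$ with $\alpha<s$.

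(3) At the phase $2^{-j}$, the trials $1,\dots,2^{1-j}$ fail Armijo, so $2^{-j}$ is tried. Now let a cell have A-cut endpoints $s_1=(1-w_\epsilon)t$ and $s_2=(1-w_\epsilon)\beta$. By part 2, it accepts $t$ from a bracket $(\alpha,\beta)$. Here $\alpha<s_1$, because $s_1$ is not a W-cut. Hence $\beta=2t-\alpha>(1+w_\epsilon)t$, and $1-s_2/t<w_\epsilon^2\le w_\epsilon/2$. Since $1-s_1/t=w_\epsilon$, the claim follows.

(4) The second assertion follows directly from (2) and (3). The first is trivial if $L=0$. Suppose $w_->1/2$. Every $\xi\in\Omega_-$ satisfies $\xi<1/u\le2(1-w_-)<1$. So there is a unique $m\ge0$ with

$$1-w_-<2^m\xi\le2(1-w_-). \tag{10}$$

The decisions are $\mathsf A^m\mathsf S$, and $F(\xi)=(u+1)(1-2^m\xi)\in[L,b_+)$.

(5) The window has length $\sigma(1-c)/(u+c)<1$. A trial $t$ with reduced denominator $2^j$, $j\ge1$, has bracket $(t-2^{-j},t+2^{-j})$. This bracket contains the window, and it contains no dyadic rational with a smaller denominator. ∎

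A *trap* is a nonempty open set $O\subset\Omega_+\sqcup\Omega_-$ such that $F(\sigma)\in O$ whenever $\sigma\in O$ is not a cut. Its parts $O_+$ and $O_-$ are both nonempty. Every open interval $I_0\subset\Omega_+$ generates a trap $\bigcup_kI_k$, where $I_{k+1}$ is the image of $I_k$ with its cuts removed.

## B CONSTRUCTION OF THE CONTINUUM

We prove Theorem 3.3.

**The rigid case.** Let $(u,c)=(1,0)$. A phase in $(2^{-m-1},2^{-m})$ has decisions $\mathsf A^m\mathsf S$, and its search multiplies $h$ by $2^{-m-1}$. A phase $2^{-m}<1$ is mapped to the fixed phase $2/3$. So after finitely many searches, each search halves $h$ once per trial.

A phase in $(2/3,1)$ is followed by one below $2/3$. By (8), $z_i^{1/i}\to1/2$ along the first trials of searches with $\sigma\le2/3$. Thus $1/2$ is the only possible rate, and $x_0=2/3$ attains it.

**An entry interval.** Now let $(u,c)\ne(1,0)$. We find an interval $I=(s-\eta,s)$ with $L<s-\eta<s\le b_+$ and the following properties. On $I$, some odd number of initial searches use a common sequence of $N_0$ trials. They map $\sigma$ to the negative phase $\Lambda(s-\sigma)$, where $\Lambda>0$ is constant, and

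$$\Delta:=N_0+1-\log_2\big((u+1)\Lambda\big)\ne0.$$

*Case 1: $w_->1/2$.* Here $b_+>(u+1)/2>1$ and $b_+-L=1+cu\ge1$. Take $s=\lfloor b_+\rfloor>L$. Phases just left of $s$ accept $s$, so one search gives $\Lambda=\kappa_+/s$ and $2^\Delta=2^{N_0+1}s/A$. If $s=1$, this equals $4/A<1$. If $s\ge2$, then $N_0\ge2$ and $u<2s+1$, so $A<2s+4<8s$ and $\Delta>0$.

*Case 2: $w_-\le1/2$ and $u>1$.* Here $L=0$. Take $s=2^{-j}<b_+$ with $j\ge0$. Phases just left of $s$ have decisions $\mathsf A^j\mathsf S$, and $2^\Delta=4/A<1$.

*Case 3: $u=1$ and $c>0$.* Here $L=0$, $w_\pm<1/2$, and $\kappa_\pm=2$. Choose an open interval $I_0\subset\Omega_+$ just right of a power of two, so that its first search includes a $\mathsf W$. Let $O$ be the trap it generates.

Suppose $O$ contains no W-cut. By Lemma A.1(3), it contains no interval $[\xi,2\xi]$, and each of its components contains at most one cut. A cut-free interval with accepted step $t\le1$ is stretched by $2/t$. So a longest component, of length $\ell$, must contain a cut. Its two accepted steps $t'<t\le1$ then give $\ell\le(t+t')\ell/2<\ell$, a contradiction.

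Thus $O$ contains a W-cut, and by Lemma A.1(2,3) it contains one on the positive sheet. Choose $s\in I_0$ whose orbit avoids cuts until it reaches this one. Returns preserve orientation, so a small interval to the left of $s$ is mapped as required. Moreover $2^\Delta=\prod 2^{k-1}t$, where the product runs over these searches, $k$ is the number of trials, and $t$ is the accepted step. Each factor is at least one, with equality only for $\mathsf A^{k-1}\mathsf S$. The first factor therefore exceeds one, and $\Delta>0$.

**Concatenating loops.** Shrink $\eta$ so that $u+1-\sigma$ varies by a factor less than two on $K=[s-\eta,s]$. Define

$$\phi_m(\sigma)=s-\frac{2^{-m}}\Lambda\Big(1-\frac\sigma{u+1}\Big),\qquad N_m=N_0+m+1.$$

The slope of $\phi_m$ is $2^{\Delta-N_m}$. For all $m$ at least some $m_0\ge1$, this slope is at most $1/2$, and the sets $\phi_m(K)$ are disjoint compact subsets of $(s-\eta/2,s)$.

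Any sequence $(m_k)_{k\ge1}$ with $m_k\ge m_0$ therefore determines points $\sigma_k\in I$ with $\sigma_k=\phi_{m_k}(\sigma_{k+1})$. By Lemma A.1(4), the run from $\sigma_1$ visits $\sigma_2,\sigma_3,\dots$ in order. The $k$th loop uses $N_{m_k}$ trials. By Remark 3.2, it multiplies $h$ by $2^{\Delta-N_{m_k}}$.

Every trial of this loop satisfies $C^{-1}2^{-m_k}\le|t-\sigma|\le C$ for a constant $C$. For the first $N_0$ trials, $t-\sigma$ is a nonconstant affine function of $\sigma_k$ that does not change sign on $I$, and $\sigma_k$ is at distance of order $2^{-m_k}$ from $\partial I$. In the last search, $t-\sigma\ge2^{-m_k}\sigma_{k+1}/(u+1)$.

Put $S_k=\sum_{j\le k}N_{m_j}$. By (8), a trial $i$ in loop $k$ satisfies

$$i=S_k+O(m_k),\qquad\log_2z_i=-S_k+k\Delta+O(m_k).$$

If $S_k/k\to\bar N$ and $m_k/S_k\to0$, the rate is thus $2^{-1+\Delta/\bar N}$.

**Choosing the sequence.** Set $N_*=N_{m_0}+1$. For $\bar N=\infty$, take $m_k=m_0+k$. For finite $\bar N\ge N_*$, put $\bar m=\bar N-N_0-1$ and $\bar m_k=\lfloor k\bar m\rfloor-\lfloor(k-1)\bar m\rfloor\ge m_0+1$. Given signs $\varepsilon_j\in\{-1,1\}$, take

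$$m_{2j-1}=\bar m_{2j-1}+\varepsilon_j,\qquad m_{2j}=\bar m_{2j}-\varepsilon_j.$$

Every choice of signs gives the rate (5). If $\bar N$ is rational and the signs are constant, the orbit is periodic.

Only finitely many maps $\phi_m$ are used. So for some $C>1$, sign sequences that first differ at index $j$ give initial phases at distance at least $C^{-j}$. Reading the signs as binary digits therefore defines a Hölder map from this set of phases onto $[0,1]$. Hence the set has positive Hausdorff dimension. ∎

## C TWO TRAPS ALWAYS INTERSECT

**Proposition C.1.** *For every $u\ge1$ and $0\le c<1$, any two traps intersect.*

*Proof.* Suppose that $O$ and $O'$ are disjoint traps.

**Step 1: locating the cuts.** By Lemma A.1(4), every trap meets $X$. A trap containing an interval $[\xi,2\xi]\subset\Omega_-$ contains all of $X$. Indeed, for $\sigma\in X$,

$$1-\frac\sigma{u+1}>\frac1{u+1}\ge\frac{b_-}2>\xi,$$

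so one of the preimages in Lemma A.1(4) lies in $[\xi,2\xi]$. Thus neither $O_-$ nor $O'_-$ contains such an interval.

By Lemma A.1(2,3,5), neither trap contains a W-cut on either sheet or an integer on the positive sheet. Also, each component of $O_+$ or $O_+'$ contains at most one cut.

Each trap contains a cut, since otherwise $T$ would stretch a longest component of its positive part. By Lemma A.1(2), two traps with A-cuts on the same sheet intersect. We may therefore assume that *$O_-$ and $O'_+$ contain no cuts*.

**Step 2: slow returns.** On a cut-free interval in $O_+$, both accepted steps of the return are constant. The map $T$ stretches this interval by $1/q$ onto an interval in $O_+$.

Let $\ell$ be the largest length of a component of $O_+$. A component of this length must contain a cut $s_0$. The cut divides it into a left part $J_l$ and a right part $J_r$, with factors $q_l$ and $q_r$. Since $|J_l|\le q_l\ell$ and $|J_r|\le q_r\ell$,

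$$q_l+q_r\ge1. \tag{11}$$

If $u\le2$, the two positive steps satisfy $t'<t\le2$, so $q_l+q_r<4/A\le1$. Hence $u>2$. Then $b_-<1/2$, so either $t_-=1$ or $t_-\le1/2$. Call a return *slow* if $t_-=1$. By (2) and (3), this is equivalent to

$$A(1-\sigma/t_+)>1+cu. \tag{12}$$

All other returns have $q<1/2$.

Lemma A.1(2) gives

$$A(1-s_0/t')<\frac{Aw}{2-w}\le\frac A{2u+1}<1.$$

So $J_l$ is not slow. Consequently $J_r$ is slow and $|J_r|>\ell/2$. If $u\le3$, then $q_l+q_r\le(3/2+3)/A<1$, contrary to (11). Hence $u>3$.

The existence of a slow return implies $Aw>1+cu$, that is, $c<1/(u^2+u+1)<1/13$. Define

$$P=u+1-Aw=u-\frac{1-c(u+1)}u.$$

Then

$$u-\frac1u\le P<u-\frac1{A-1}. \tag{13}$$

Every slow return ends in $(P,b_+)$, and $T(J_r)$ has left endpoint $P$. Let $B=(P,P')$ be the largest interval in $O_+$ with this left endpoint. Then $|B|>\ell/2$.

**Step 3: the cut in $B$.** Put

$$n=\lfloor u\rfloor\ge3,\qquad\delta=u-n,\qquad D=A-n-1=1+\delta+1/u.$$

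Note that $A<2n+1$. Windows of phases in $(P,b_+)$ have length at least $(1-c)(1-u^{-2})>4/5$. Their accepted steps are therefore multiples of $1/2$.

The interval $(P,b_+)$ contains an A-cut. Otherwise $B,TB,T^2B,\dots$ would in turn be cut-free, longer than $\ell/2$, slow, and mapped into $(P,b_+)$. By (9), their lengths would grow without bound.

Let $s=(1-w)t$ be any A-cut in $(P,b_+)$. Just right of $s$, the window contains both $t$ and the step $t'$ accepted at $s$. One of them is an integer, and by Lemma A.1(5) it is $t$. Since $4/5<t-s<1$, (13) gives $u<t<u+1$. Thus the cut is unique, and

$$s=(1-w)(n+1)\in(n,n+\tfrac15),\qquad wn>\tfrac35. \tag{14}$$

It follows that phases in $(n-\frac35,n)$ accept $n$, and phases in $[n,s)$ accept $n+\frac12$.

Since $P>n-\frac13$, every $\sigma\in(P,s)$ has $1-\sigma/t_+\le1/(2n+1)<1/A$, so it is not slow. As $|B|>\ell/2$, the interval $B$ cannot lie in $(P,s)$. Hence $s\in B$. Because $B$ contains no integer, $P\ge n$.

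The interval $(s,P')$ is cut-free and slow. Its image has left endpoint $P$, so it lies in $B$. Therefore $P'-s\le|B|(n+1)/A$, which gives

$$\ell<2|B|\le2(s-P)A/D. \tag{15}$$

**Step 4: a lower bound on $P$.** We claim that

$$P\ge(1-w/2)(n+\tfrac12). \tag{16}$$

Let $G(\sigma)=u+1-2A\big(1-\sigma/(n+\frac12)\big)$. Then (16) says that $G(P)\ge P$. Suppose instead that $G(P)<P$.

By Lemma A.1(4), $T(\sigma)=G(\sigma)$ whenever $\sigma\in[n,s)$ and $G(\sigma)\in X$. Since $G(n)>u-1\ge L$ and $G(P)<b_+$, this covers $[n,P]$ and a right neighborhood of $P$. As $T$ is affine on $(P,s)$, we get $T=G$ on all of $[n,s)$.

The map $G$ is expanding, and its fixed point $\bar\sigma$ exceeds $P$. If $\bar\sigma\le s$, the iterates of $(P,\bar\sigma)$ grow inside $O_+$ until one contains $n$, which is impossible. So $\bar\sigma>s$, and the iterates of $(P,s)$ move left. Let $J$ be the first iterate not contained in $(n,s)$. It cannot contain $n$, so it lies in $(n-e,n)$, where

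$$e=n-G(n)=\frac{D+\frac12}{n+\frac12}-\delta\le\frac{\frac32+\frac1u}{n+\frac12}<\frac35.$$

All phases in $J$ accept $n$, so $J$ is cut-free. On $J$ we have $(n-\sigma)/q=u+1-T(\sigma)>1$, and hence $q<e$. By (13), $\delta\ge u-P>1/(2n)$, so $e<D/(n+\frac12)$. Therefore

$$|TJ|>\frac1e\cdot\frac{2A}{n+\frac12}(s-P)>\frac{2(s-P)A}D.$$

This contradicts (15) and proves (16).

**Step 5: excluding $O'$.** Combining (16) with $P<s$ gives $w<2/(2n+3)$. Then (16) and $P<b_+=wu(u+1)$ give

$$u(u+1)>(n+1)(n+\tfrac12), \tag{17}$$

and in particular $\delta>1/4$. The inequality $P<s$ also reads $\delta<wD$, so

$$\delta<\frac{2(1+1/u)}{2n+1}. \tag{18}$$

These bounds force $n\in\{3,4\}$.

- If $n=3$, then (17) gives $u>3.27$. Also $L\le u-1<3$.
- If $n=4$, then (17) and (18) give $4.269<u<4.3$. Also $2b_+-u-1=(u+1)(2uw-1)<5.3\,(17.2/11-1)<3$.

Since $A=u+2+1/u$ increases with $u$, in both cases

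$$A>n+\tfrac52,\qquad L<3.$$

Now $w_->9/13$, so by (10) the cuts in $\Omega_-$ have the form $2^{-m}(1-w_-)$. By Step 1, a component of $O'_-$ contains at most one of them. Since $O'_+$ has no cuts, two searches stretch each cut-free interval of $O'_-$ by $A/(t_-t_+)>1$ onto an interval of $O'_-$. A longest component therefore contains exactly one cut.

To the right of that cut, $t_-\le1$ and $t_+\le n+1$. To the left, $t_-\le1/2$, and the image under $F$ is a cut-free interval with left endpoint $L<3$, so $t_+\le3$. The argument for (11) now gives

$$1\le\frac{n+1+3/2}A<1,$$

a contradiction. ∎

## D EXISTENCE AND UNIQUENESS OF THE TYPICAL RATE

We prove Theorem 3.5. We use the following special case of Rychlik (1983, Theorem 1).

> Let $T$ map a bounded interval into itself. Suppose that $T$ is affine with slope $1/q_j$ on each of countably many disjoint open intervals, whose union has countable complement. Suppose that $q_j>0$, $\sup_jq_j<1$, and $\sum_jq_j<\infty$. Let $\mathcal L$ be the operator that pushes densities forward under $T$. Then, for every $g\in L^1$, the Cesàro averages of $\mathcal L^kg$ converge in $L^1$ to a fixed point of $\mathcal L$ of bounded variation.

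**Summability.** By Lemma A.1(1), the number of cells meeting $[2^{-j-1},2^{-j}]$ is bounded in $j$. Their accepted steps are $O(2^{-j})$. So on each $\Omega_\epsilon$, the sum of the accepted steps over all cells is finite. With (4) and (9), this verifies the hypotheses for $T$ on $\Omega_+$. It also shows that $F$ pushes Lebesgue measure to a bounded density. An invariant probability density therefore exists, and every fixed point of $\mathcal L$ has bounded variation.

**Uniqueness.** Suppose $g_1\ne g_2$ are invariant probability densities. The operator $\mathcal L$ is positive and preserves integrals, so the positive and negative parts of $g_1-g_2$ are nonzero fixed points. Each has bounded variation, so each is positive on an open interval.

A nonnegative fixed point $g$ satisfies $g(T\sigma)\ge q(\sigma)g(\sigma)$ almost everywhere. It is thus positive almost everywhere on the positive part of the trap generated by such an interval. By Proposition C.1, the two traps intersect. Their intersection is itself a trap, so it contains an interval of $\Omega_+$. This is impossible, since the product of the two parts of $g_1-g_2$ vanishes. Hence $\nu$ is unique, and therefore ergodic.

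**Integrability.** For a single search, consider the number of trials, the quantity $|\log t|$ for the accepted step, and the maximum of $|\log|t-\sigma||$ over all trials. Each is integrable on compact sets of phases. By Lemma A.1(1), each increases by at most a constant when a small phase is halved. So all three are Lebesgue integrable on $\Omega_\pm$.

Let $\Psi$ be the sum of these quantities over the two searches of a return. Both $\nu$ and its image under $F$ have bounded densities, so $\Psi\in L^1(\nu)$.

**The limit.** By (8), a trial $i$ in the return starting at $T^k\sigma$ satisfies

$$i=\sum_{j<k}N(T^j\sigma)+O(\Psi(T^k\sigma)),\qquad \log z_i=\sum_{j<k}\log q(T^j\sigma)+O(\Psi(T^k\sigma)).$$

By Birkhoff's theorem, for $\nu$-almost every $\sigma$, the averages of $N$, $\log q$, and $\Psi$ converge to their integrals. For such $\sigma$ we have $\Psi(T^k\sigma)=o(k)$, and the rate is given by (6). It lies in $(0,1)$ by integrability and (9).

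Let $E$ be the set where one of these averages fails to converge to its integral. Then $T^{-1}E=E$, so $|E|=\int_E\mathcal L^k1$ for every $k$. Taking Cesàro limits gives $|E|=b_+\nu(E)=0$.

Finally, every initial phase enters $\Omega_+$ within two searches, through countably many nonconstant affine branches. The exceptional $x_0$ therefore form a null set. ∎

## E THE SPECTRUM AT $u=2$

**Coordinates for $c=0$ and $u>1$.** After at most three searches, positive phases lie in $[u-1,u)$. Put $v=u+1-\sigma\in(1,2]$ and $t=t_+$. By (10), in this coordinate

$$T(v)=2^m\frac At(t-\sigma),\qquad q=2^{-m}\frac tA, \tag{19}$$

where $m\ge0$ is the integer that places $T(v)$ in $(1,2]$. The negative search is $\mathsf A^m\mathsf S$.

The first trial of a negative search is at distance at least $1-1/u$ from its phase, and positive searches have bounded length. Evaluating (8) along these first trials shows that, whenever the rate exists,

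$$\log\rho=\lim_{k\to\infty}\frac{\sum_{j<k}\log q(T^jv)}{\sum_{j<k}N(T^jv)}. \tag{20}$$

We now take $u=2$ and prove Theorem 4.1. The positive step is $2$ on the branches $U_m$ below and $3/2$ on the branches $V_m$.

| Branch | Domain | $T(v)$ | Image | $N$ |
|---|---|---|---|---|
| $U_m$, $m\ge1$ | $(1+\frac49 2^{-m},\,1+\frac89 2^{-m}]$ | $2^m\frac94(v-1)$ | $(1,2]$ | $m+3$ |
| $U_0$ | $(\frac{13}9,\frac53)$ | $\frac94(v-1)$ | $(1,\frac32)$ | $3$ |
| $V_1$ | $(\frac53,\frac{11}6]$ | $6(v-\frac32)$ | $(1,2]$ | $5$ |
| $V_0$ | $(\frac{11}6,2)$ | $3(v-\frac32)$ | $(1,\frac32)$ | $4$ |

The two remaining points satisfy $5/3\mapsto2\mapsto9/5$, and $9/5$ is fixed by $V_1$. They affect only finitely many returns of any run.

**Bounds.** Every branch has $q\ge2^{-N}$, so $\rho\ge1/2$ by (20). For the upper bound, give each branch the weight $Q=q^{-8}(2/27)^N$:

$$Q(U_m)=3^{7-3m}2^{9m-13},\qquad Q(V_0)=2^43^{-4},\qquad Q(V_1)=2^{13}3^{-7}.$$

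The weight $Q(U_m)$ increases with $m$. Only $U_0$ and $V_0$ have weight below one, and $Q(U_0)>Q(V_0)$.

After $U_0$ or $V_0$ we have $v<3/2$, so the next branch is some $U_m$. If that branch is $U_0$, then $v<9/8$ afterwards, and the following branch is $U_m$ with $m\ge2$. Since

$$Q(V_0)Q(U_1)=1,\qquad Q(V_0)Q(U_0)Q(U_2)=81/16,$$

every itinerary splits into blocks of at most three branches, each of weight at least one. By (20), $\rho\le(2/27)^{1/8}$.

**Attainment.** The inverse of $U_m$, $m\ge1$, is $v\mapsto1+\frac492^{-m}v$. The inverse of the block $V_0U_1$ is $v\mapsto\frac{11}6+\frac2{27}v$. These maps contract $[1,2]$ into $(1,107/54]$, so every sequence of such blocks is realized. On these orbits, each trial of a return with index $m$ has $|t-\sigma|\ge2^{-m}/54$.

Use $V_0U_1$ with frequency $p$ and a fixed $U_m$ with frequency $1-p$. By (8), the rate exists and

$$\log\rho=\frac{p\log(2/27)+(1-p)\log(2^{2-m}/9)}{8p+(1-p)(m+3)}.$$

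As $p\in[0,1]$ and $m$ vary, these rates cover $(1/2,(2/27)^{1/8}]$. The itinerary $U_1U_2U_3\cdots$ has rate $1/2$.

**Density.** Call a branch *full* if its image is $(1,2]$. Consider an open interval that does not contain the interior of the domain of any full branch. The branches it meets lie in one of the sets $\{U_{m+1},U_m\}$, $\{U_1,U_0,V_1\}$, or $\{V_1,V_0\}$. Their factors $q$ sum to at most $5/6$. So one piece has an image at least $6/5$ times as long as the whole interval.

This growth cannot continue forever. Hence every open interval has a subinterval that some iterate of $T$ maps onto $(1,2)$. Every open interval of initializations has a subinterval mapped affinely into $(1,2)$, and finitely many initial searches do not affect the rate. So every rate occurs in every such interval.

**The typical rate.** Let $\chi_1,\chi_2,\chi_3$ be the indicators of $(1,2)$, $(1,\frac32)$, and $(1,\frac98)$. The table gives

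$$\mathcal L\chi_1=\tfrac{11}{18}\chi_1+\tfrac79\chi_2,\qquad \mathcal L\chi_2=\tfrac49(\chi_1+\chi_3),\qquad \mathcal L\chi_3=\tfrac19(\chi_1+\chi_3).$$

Thus $\nu$ has density $\frac8{207}(18\chi_1+14\chi_2+7\chi_3)$. The branches $V_0$ and $V_1$ have total mass $48/207$. The integrals of $m$ against $\chi_1,\chi_2,\chi_3$ are $19/18$, $8/9$, and $17/36$, so $\int m\,d\nu=278/207$. Therefore

$$\int N\,d\nu=3+\frac{48+278}{207}=\frac{947}{207},$$

$$\int\log q\,d\nu=-\frac{159\log\frac94+48\log3+278\log2}{207}=\frac{40\log2-366\log3}{207}.$$

Formula (6) completes the proof. ∎

## F LARGE TILTS

We prove Theorem 4.3 in the coordinates (19), with $u\ge3$ and $n=\lfloor u\rfloor$.

Positive windows have length at least $1-1/u$. By Lemma A.1(5),

$$t\in\{n-\tfrac12,\ n,\ n+\tfrac12,\ n+1\},$$

and $t=\lfloor\sigma\rfloor+1$ unless the fractional part $\{\sigma\}$ is at most $1/u$.

A step with $2^{j-1}<t<2^j$ is reached by the $j+1$ trials $1,2,\dots,2^j$, followed by $j-1-\operatorname{ord}_2t$ bisections. The step $2^j$ takes $j+1$ trials. Hence

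$$N=2\log_2u-\operatorname{ord}_2t+m+O(1),\qquad-\log_2q=m+O(1/u). \tag{21}$$

### F.1 Proof of part (a)

Give a return the *symbol* $(t-n,m)$ and the *weight* $2^{-m}>q$. The weights of all symbols sum to $8$. The weight of a word is the product of the weights of its symbols. The points that follow a given word of length $k$ form an interval on which $T^k$ is affine.

**A growth estimate.** We claim that there is $\eta\in(0,1)$ with the following property. For all large $u$ in the sequence, the words of length $14$ that occur in any interval of length at most $\eta$ have total weight at most $1/2$.

Choose $m_*$ so that the words containing some $m>m_*$ have total weight at most $1/4$. Suppose the claim fails. Along a subsequence, there are then intervals shrinking to a point $v_0$ and a fixed finite set $\mathcal W$ of words occurring in all of them, with total weight greater than $1/4$.

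In the limit, each word in $\mathcal W$ gives a chain $v_0,\dots,v_{14}\in[1,2]$ with

$$v_{i+1}=2^{m_i}e_i,\qquad e_i=v_i-1-\delta+(t_i-n)\in(0,1].$$

Here $e_i=\{v_i-\delta\}$ if $v_i-\delta\notin\mathbb Z$, and $e_i\in\{1/2,1\}$ otherwise. Call $v_i$ *regular* if $\{v_i-\delta\}$ is neither zero nor a power of two. A regular point admits only one symbol, and that symbol has $m\ge1$. Any other point admits at most four symbols, each leading to $v_{i+1}\in\{1,2\}$.

Suppose $\delta$ is irrational. After a nonregular point, every $v_i$ has the form $j-k\delta$ with integers $j$ and $k\ge0$, so it is regular. The chains therefore branch at most once. Their total weight is at most $4\cdot2^{-13}<1/4$.

Suppose every $u$ is an integer. Then $t\le n$, so $e_i>0$ forces $v_i>1$ for $i\le13$. From $v_i\in(1,2)$, only one symbol leads to $v_{i+1}>1$, and it has weight at most $1/2$. From $v_i=2$ there are at most two, of weights $1/2$ and $1/4$. The total weight is at most $8(3/4)^{13}<1/4$.

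Both cases contradict the choice of $\mathcal W$, which proves the claim.

**Uniform bounds on the densities.** Consider a probability density $g=\sum_j\alpha_j1_{I_j}$, where the $I_j$ are intervals and $\alpha_j\ge0$. Put $Z=\sum_j\alpha_j$. Split each $I_j$ into at most $1+|I_j|/\eta$ intervals of length at most $\eta$. By the claim, $\mathcal L^{14}g$ has a representation of the same kind with coefficient sum at most $(Z+1/\eta)/2$. One application of $\mathcal L$ multiplies the coefficient sum by at most $8$.

Thus every $\mathcal L^k1_{(1,2)}$ has coefficient sum at most $8^{13}/\eta$. This bounds its supremum, and twice this number bounds its variation. The invariant densities $g_u$ are Cesàro limits of these functions, so they obey the same bounds.

**Identifying the limit.** By Helly's theorem, the $g_u$ are relatively compact in $L^1$. Let $g$ be a limit point. It has bounded variation. The maps $T$ converge almost everywhere to

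$$T_\delta(v)=2^m\{v-\delta\}\in(1,2].$$

Testing against continuous functions shows that $g\,dv$ is $T_\delta$-invariant. Lebesgue measure is also $T_\delta$-invariant, because $\sum_{m\ge1}2^{-m}=1$. The two invariances give

$$\int(g\circ T_\delta)\,g=\int g^2=\int(g\circ T_\delta)^2,$$

so $g\circ T_\delta=g$ almost everywhere. The map $T_\delta$ has infinitely many affine branches onto $(1,2)$, and on each of them $g$ repeats its whole variation. Hence $g$ is constant, and $g_u\to1$ in $L^1$.

The set $\{m=j\}$ has length at most $4\cdot2^{-j}$, so $m$ is uniformly integrable. It follows that

$$\int m\,d\nu\to\sum_{j\ge1}j2^{-j}=2,\qquad\nu(t=n)\to1-\delta,\qquad\nu(t=n+1)\to\delta.$$

By (21), $\int\log_2q\,d\nu\to-2$, and $\int N\,d\nu$ equals the denominator of (7) up to $o(\log u)$. That denominator is at least $\log_2u-1$. Formula (6) now gives (7). ∎

### F.2 Proof of part (b)

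**The universal bound.** Every return satisfies $-\log_2q\ge m+\log_2(1+1/u)$ and $N\le m+2\log_2u+O(1)$. So $-\log q\ge N/(Cu\log u)$ for an absolute constant $C$, and (20) gives the first assertion.

**A slow trapping region.** Let $\delta=u-n=1/n+\gamma/n^2$. All estimates below are uniform in $\gamma\in[2,3]$.

By Lemma A.1(5), an integer $t$ is accepted exactly when $0<(A/t)(t-\sigma)<1+1/u$. For $t=n+1$ and $t=n$, the middle quantity is, respectively,

$$G_1(v)=\frac{A(v-\delta)}{n+1},\qquad G_2(v)=\frac{A(v-1-\delta)}n.$$

Expanding in $1/n$ gives

$$\frac A{n+1}=1+\frac1n+\frac1{n^2}+O(n^{-3}),\qquad G_1(1)=1-\frac\gamma{n^2}+O(n^{-3}),$$

$$G_2(2)=1+\frac1n-\frac\gamma{n^2}+O(n^{-3})<1+\frac1u.$$

Put $Y_1=(1,1+1/u)$ and $Y_2=(2-8/n^2,2]$. For large $n$, the following hold.

- On $Y_1$, we have $0<v-G_1(v)<4/n^2$, so $t=n+1$. Either $m=0$ and $T(v)=G_1(v)\in Y_1$, or $m=1$ and $T(v)=2G_1(v)\in Y_2$.
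- On $Y_2$, we have $1+1/n-O(n^{-2})\le G_2(v)<1+1/u$. So $t=n$, $m=0$, and $T(v)=G_2(v)\in Y_1$.

Thus $Y_1\cup Y_2$ is forward invariant. Between two returns with $m=1$, the coordinate $v$ must fall by $1/n-O(n^{-2})$ in steps smaller than $4/n^2$. Such returns therefore have upper frequency $O(1/n)$, and all other returns have $m=0$.

By (21), along every orbit in this region, the long-run average of $-\log q$ is $O(1/n)$, while each return uses at least $\log_2n$ trials. The region has positive length, so by Theorem 3.5 it contains an initialization with rate $r(u)$. Formula (20) gives $-\log r(u)=O(1/(u\log u))$. ∎
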